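\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\TM}[2]{#1^{(#2)}}
\newcommand{\tm}[1]{\TM{#1}{t}}

\begin{document}
\title{Myopic Participation and Nearly Deterministic Best-Type Selection:\\ A Short Proof of Centralization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A blockchain that keeps rewarding its most capable participant risks concentrating stake in her hands. Ferraioli, Penna, Schneider and Ventre study this risk in a repeated participation game with myopic players and a constant reward. Their main negative result is that the policy $\mu^*$, which selects the best participant except with a small probability $\varepsilon$, drives decentralization to its minimum.

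We give a one-page proof that treats $\varepsilon=0$ and $\varepsilon>0$ together. It rests on one linear inequality among the stakes and needs no moment estimates. The conclusion is also stronger. Suppose, as in their model, that the winner is the best participant or is drawn with fixed weights, and that decentralization is minimal once one participant holds a fraction $\theta<1$ of the participating stake. If $\varepsilon\le(1-\theta)/11$, then from every initial stake profile there is almost surely a round after which everyone participates and decentralization is always minimal.
\end{abstract}

\section{Introduction}
Giving each task, and its reward, to the most capable participant is good for performance, but it lets that participant accumulate stake. The token market offers a possible brake. If the token loses value when the participating stake is concentrated, a large holder may prefer to sit out and let the others catch up.

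Ferraioli, Penna, Schneider and Ventre~\cite{FPSV} formalize this as a repeated game and show that the brake does not hold when players are myopic. Their policy $\mu^*$ selects the participant of best type with probability at least $1-\varepsilon$. Their Theorem~5 states that $\mu^*$ \emph{fails}, for $\varepsilon=0$ and for small $\varepsilon>0$: on some instance, with probability tending to one as $\varepsilon\to0$, decentralization is minimal in every round from some point on.

The proof in~\cite{FPSV} has two parts. A short argument handles $\varepsilon=0$. Most of the work goes into $\varepsilon>0$, where a player's stake share is followed along a random sequence of rounds. That part sets up and solves a recursion for the mean of the share, estimates its second moment, and applies Chebyshev's inequality. The resulting bound concerns one round at a time.

\smallskip
\noindent\emph{Our contributions.}
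We work in the same model: myopic players, a constant reward, and a decentralization measure that is minimal when one participant holds a fraction $\theta<1$ of the participating stake.
\begin{description}[topsep=3pt,itemsep=1pt,leftmargin=0pt]
\item[One short argument.] We count wins instead of following shares. A player other than the best one can win in two ways. She may be the best participant present, which requires her stake to be small compared with that of the worse players. Or she may beat a better participant, which is rare. This gives a linear inequality among the stakes, and reading it at the largest weighted stake finishes the proof. The only outside fact used is that a non-negative supermartingale is almost surely bounded. The whole proof is Appendix~\ref{app:proofs}.

\item[A stronger conclusion.] For every fixed $\varepsilon\le(1-\theta)/11$, every number of players and every initial profile, $\mu^*$ almost surely ends up at minimum decentralization and full participation for good (Theorem~\ref{thm:main}). When $\varepsilon>0$, this statement takes types to be distinct or ties to be broken through the lottery weights. Theorem~5 of~\cite{FPSV} follows whatever the tie-breaking rule (Corollary~\ref{cor:fails}).
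\end{description}

\section{Related Work}
\emph{Participation games.} Chaidos, Kiayias and Markakis~\cite{CKM} introduce blockchain participation games, and Kiayias et al.~\cite{KKMS} weigh participation against decentralization. Later work considers upfront commitments~\cite{Zhang} and depleting reward reserves~\cite{PS}. The model and the theorem treated here are due to~\cite{FPSV}, whose proof is the only one we know. We take two ideas from its deterministic part. The first is that nobody abstains when decentralization is already minimal. The second is to make an extremal choice among players who recur infinitely often, although we choose a different player.

\smallskip\noindent
\emph{Evolution of stakes.} Ro\c{s}u and Saleh~\cite{RS} show that shares are martingales under stake-proportional selection. Analytis, Gelastopoulos and Stojic~\cite{AGS} give conditions under which the ranking in a rich-get-richer process eventually stops changing. In the game studied here, stakes affect the winning probabilities only through the decision to participate.

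\smallskip\noindent
\emph{Tools.} Both of our tools are classical. Comparing counts of dependent events through an exponential supermartingale is the method of Ville~\cite{Ville} and Freedman~\cite{Freedman}. Bounding a vector by looking at its largest weighted coordinate is the usual diagonal dominance argument of linear algebra.

\section{Model and Preliminaries}
We recall the part of the model of~\cite{FPSV} that we need. The players $[n]=\{1,\dots,n\}$ have types $\tau_1\ge\dots\ge\tau_n\ge1$, with ties ordered by a fixed rule. Throughout, \emph{indices follow types, not stakes}. Player $i$ begins round $t\ge1$ with stake $\tm{\sigma_i}\ge0$. A non-empty set $\tm{P}\subseteq[n]$ participates, and we call its smallest index the \emph{leader} of the round. Given the past, player $i$ wins with probability $w_i(\tm{P})$, where $w_i(P)=0$ for $i\notin P$. The winner's stake grows by a constant budget $\beta>0$ and the other stakes do not change. We choose units so that $\beta=1$.

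\smallskip\noindent
\emph{Decentralization and Token Value.} Write $\sigma_P$ for the restriction of $\sigma$ to $P$. When $P$ participates, decentralization is $d(\sigma_P)$ and a token is worth $v(d(\sigma_P))$, where $v$ is non-negative and non-decreasing.

\begin{assumption}\label{ass:d}
There is $\theta\in(0,1)$ such that $d(\sigma_P)$ takes its minimum value $d_{\min}$ whenever some $i\in P$ has $\sigma_i\ge\theta\sum_{j\in P}\sigma_j$.
\end{assumption}

This is Condition~1 of \cite[Assumption~3]{FPSV} together with the singleton case of Condition~2, with $\theta$ the largest of the finitely many thresholds. As in the proof given there, the thresholds do not depend on the stakes. An example is the Nakamoto index, the least number of participants who together hold more than half of the participating stake. For it, any $\theta\in(1/2,1)$ works.

\smallskip\noindent
\emph{The Policy $\mu^*$.} For $\varepsilon=0$ the leader wins. For $\varepsilon>0$ the winner is drawn with fixed positive weights, $w_i(P)=z_i/\sum_{j\in P}z_j$ for $i\in P$, such that the leader of every set wins with probability at least $1-\varepsilon$. For distinct types, \cite{FPSV} takes $z_i=\tau_i^\gamma$ with $\gamma$ large. For tied types it leaves the modified distribution unspecified. We allow any weights with the stated property, and discuss other modifications in Appendix~\ref{app:variants}.

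Put $\rho=\varepsilon/(1-\varepsilon)$. The set $P=\{i,i+1\}$ shows that $z_{i+1}\le\rho z_i$. Hence
\begin{equation}\label{eq:odds}
w_j(P)\le\rho^{\,j-i}\,w_i(P)\qquad\text{whenever $i\in P$ and $j>i$.}
\end{equation}
This also holds for $\varepsilon=0$, and it is the only property of the lottery that we use.

\smallskip\noindent
\emph{Myopic Behavior.} The utility of player $i$ in round $t$, if $P$ participates, is
\[
\tm{U_i}(P)=\big(\tm{\sigma_i}+w_i(P)\big)\,v\big(d(\tm{\sigma_P})\big).
\]
In each round the players play an equilibrium for these utilities, and an indifferent player participates. If there are several equilibria, the one played may be any function of the history. All we use is that an abstainer has a strict reason to abstain:
\begin{equation}\label{eq:abstain}
\text{if $i\notin\tm{P}$, then $\tm{U_i}(Q)<\tm{U_i}(\tm{P})$ for some set $Q\ni i$.}
\end{equation}
In an equilibrium this holds with $Q=\tm{P}\cup\{i\}$.

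\begin{definition}[{Failure, \cite[Definition~5]{FPSV}}]\label{def:fail}
The policy $\mu^*$ \emph{fails} if, for some instance (types, initial stakes and budget) and some round $t_0$, the event that decentralization equals $d_{\min}$ in all rounds $t\ge t_0$ has overwhelming probability. This means that its probability tends to $1$ as $\varepsilon\to0$, and equals $1$ for $\varepsilon=0$.
\end{definition}

\section{On the Failure of Best-Type Selection}
\subsection{Dominant Leaders and Upsets}
Let $K=\theta/(1-\theta)$.

\begin{definition}[Good round]
Player $j$ is \emph{dominant} in round $t$ if $\tm{\sigma_j}\ge K\sum_{i>j}\tm{\sigma_i}$. A round is \emph{good} if its leader is dominant, and \emph{bad} otherwise.
\end{definition}

The first lemma contains all the game theory in the proof.

\begin{lemma}\label{lem:good}
In a good round, decentralization is minimal. In any round with minimal decentralization, every player participates.
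\end{lemma}

The second lemma contains all the probability. For $i<j$, let $\tm{N_{ij}}$ be the number of rounds before $t$ that $j$ wins while $i$ participates. We call such a win an \emph{upset} of $i$.

\begin{lemma}\label{lem:upsets}
Suppose that \eqref{eq:odds} holds with $\rho\le1/2$. Almost surely there is a finite $C$ such that
$\tm{N_{ij}}\le2\rho^{\,j-i}\tm{\sigma_i}+C$ for all $i<j$ and all $t$.
\end{lemma}

\subsection{Almost Sure Centralization}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:d} hold, let the players be myopic, and let the policy be $\mu^*$ with $0\le\varepsilon\le(1-\theta)/11$. For every $n$ and every initial stake profile, almost surely only finitely many rounds are bad. In all later rounds everyone participates, player~$1$ holds at least a fraction $\theta$ of the total stake, and decentralization is minimal.
\end{theorem}

\begin{proof}[Proof idea]
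Let $h$ be the best player who leads infinitely many bad rounds. In those rounds, the stake of each $j\ge h$ is at most $K$ times the stake of the worse players, plus her upsets of $h,\dots,j-1$, plus a constant. After a geometric reweighting of the players, the coefficients in this inequality sum to less than one. So the stakes of $h,\dots,n$ stay bounded, although these players win infinitely often. The full proof is in Appendix~\ref{app:main}.
\end{proof}

For the Nakamoto index, the theorem covers every $\varepsilon<1/22$.

\begin{corollary}[{\cite[Theorem~5]{FPSV}}]\label{cor:fails}
Under Assumption~\ref{ass:d} and with myopic players, $\mu^*$ fails, in the deterministic case $\varepsilon=0$ as well as for small $\varepsilon>0$.
\end{corollary}
\begin{proof}
Take any instance with distinct types, and let $T$ be the first round from which all rounds are good. For $\varepsilon=0$ the play is deterministic, and we take $t_0=T$. For $0<\varepsilon\le(1-\theta)/11$, the round $T$ is almost surely finite, so some $t_0$ satisfies $\Pr[T>t_0]\le\varepsilon$.
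\end{proof}

Here $t_0$ may depend on $\varepsilon$. Definition~\ref{def:fail} can also be read as fixing the instance and $t_0$ before letting $\varepsilon\to0$. Proposition~\ref{prop:fixed} in Appendix~\ref{app:variants} proves that version for every $n$, with $t_0=1$.

\section{Conclusions}
The failure of $\mu^*$ comes from two facts: nobody abstains at minimum decentralization, and a worse participant wins much less often than a better one. The proof does not need uniqueness or the suffix structure of equilibria, nor the alignment of budget and token value assumed in~\cite{FPSV}. We have not optimized the constant $11$, and we give no bound on the time of the last bad round. Finding the largest admissible $\varepsilon$, and the speed of centralization, are natural next questions.

\begin{thebibliography}{9}
\bibitem{Freedman} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1(6):910--925, 1973.
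\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}
We use Ville's inequality~\cite{Ville}: a non-negative supermartingale with $\TM{M}{1}\le1$ satisfies $\Pr[\exists t:\tm{M}\ge x]\le1/x$ for all $x>0$. In particular, it is almost surely bounded.

\subsection{Proof of Lemma~\ref{lem:good}}
\begin{proof}
If $j$ is the leader, then $\tm{P}\subseteq\{j,\dots,n\}$. Dominance of $j$ is equivalent to $\tm{\sigma_j}\ge\theta\sum_{i\ge j}\tm{\sigma_i}$, so Assumption~\ref{ass:d} gives the first claim. Now suppose that decentralization is minimal and $i\notin\tm{P}$. Every $Q\ni i$ has $\tm{U_i}(Q)\ge\tm{\sigma_i}v(d_{\min})=\tm{U_i}(\tm{P})$, contradicting~\eqref{eq:abstain}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upsets}}
\begin{proof}
Fix $i<j$, let $a=\rho^{\,j-i}\in[0,1/2]$, and set $\tm{M}=2^{\tm{N_{ij}}-2a\tm{\sigma_i}}$. By convexity, $4^{-a}\le1-a$. A round without $i$ leaves $M$ unchanged. A round with $i$ multiplies $M$ by $2$ if $j$ wins, by $4^{-a}$ if $i$ wins, and by $1$ otherwise. By~\eqref{eq:odds}, the expected factor is at most $1+w_j(\tm{P})-a\,w_i(\tm{P})\le1$. So $M$ is a non-negative supermartingale, and its exponent is almost surely bounded above.
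\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $\lambda=2K+1=(1+\theta)/(1-\theta)$. The bound on $\varepsilon$ gives $\rho\le(1-\theta)/10$, so $\rho\lambda<1/5$. Fix a play on which the conclusion of Lemma~\ref{lem:upsets} holds. By Lemma~\ref{lem:good}, it suffices to show that this play has finitely many bad rounds.

Suppose not, and let $h$ be the smallest index that leads infinitely many bad rounds. From some round $t_1$ on, every bad round has leader at least $h$. Let $t\ge t_1$ be a bad round led by $h$, and write $O(1)$ for terms bounded independently of $t$. We claim that
\begin{equation}\label{eq:key}
\tm{\sigma_j}\ \le\ K\sum_{i>j}\tm{\sigma_i}\ +\sum_{h\le i<j}\tm{N_{ij}}\ +\ O(1)\qquad\text{for every } j\ge h.
\end{equation}
For $j=h$ this holds because $h$ is not dominant. For $j>h$, split the wins of $j$ in rounds $t_1,\dots,t-1$ into two kinds.
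\begin{itemize}[topsep=2pt,itemsep=1pt]
\item \emph{She is the leader.} Then player~$1$ is absent, so the round is bad by Lemma~\ref{lem:good}, and $j$ is not dominant. As stakes never decrease, her stake just after this win is at most $K\sum_{i>j}\tm{\sigma_i}+1$.
\item \emph{She is not the leader.} Then some $i$ with $h\le i<j$ participates: player $h$ if the round is good, and the leader if it is bad. So this win is counted in $\sum_{h\le i<j}\tm{N_{ij}}$.
\end{itemize}
Start from her stake just after her last win of the first kind, or from $\TM{\sigma_j}{t_1}$ if there is none, and add her later wins. This proves~\eqref{eq:key}.

Now choose $j\ge h$ maximizing $\lambda^j\tm{\sigma_j}$, so that $\tm{\sigma_i}\le\lambda^{j-i}\tm{\sigma_j}$ for all $i\ge h$. By~\eqref{eq:key} and Lemma~\ref{lem:upsets},
\[
\tm{\sigma_j}\ \le\ \Big(K\sum_{m\ge1}\lambda^{-m}+2\sum_{m\ge1}(\rho\lambda)^m\Big)\tm{\sigma_j}+O(1)
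\ =\ \Big(\frac12+\frac{2\rho\lambda}{1-\rho\lambda}\Big)\tm{\sigma_j}+O(1).
\]
The coefficient is less than $1$ because $\rho\lambda<1/5$. Hence $\tm{\sigma_j}=O(1)$, and so $\sum_{i\ge h}\tm{\sigma_i}\le n\lambda^n\tm{\sigma_j}=O(1)$. But this sum never decreases, and it grows by $1$ in each of the infinitely many bad rounds led by $h$. This is a contradiction.
\end{proof}

\section{Variants of the Statement}\label{app:variants}
Nothing in this appendix is needed for Theorem~\ref{thm:main} or Corollary~\ref{cor:fails}. We keep Assumption~\ref{ass:d} and myopic play.

\smallskip\noindent
\emph{A starting round independent of $\varepsilon$.} For suitable initial stakes, failure is immediate.

\begin{proposition}\label{prop:fixed}
Fix initial stakes with $\TM{\sigma_i}{1}\ge K\big(n+\sum_{j>i}\TM{\sigma_j}{1}\big)$ for all $i$. Under $\mu^*$, the probability that every round is good tends to $1$ as $\varepsilon\to0$, and equals $1$ for $\varepsilon=0$.
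\end{proposition}
\begin{proof}
Let $a=1/(nK)$, fix $b>1$, and let $\varepsilon$ be so small that $\rho\le1$ and $(b-1)\rho\le1-b^{-a}$. For $i<j$, put $\tm{X_{ij}}=\tm{N_{ij}}-a(\tm{\sigma_i}-\TM{\sigma_i}{1})$. A round without $i$ leaves $b^{X_{ij}}$ unchanged. A round with $i$ multiplies it by a factor of mean $1+(b-1)w_j-(1-b^{-a})w_i\le1$. By Ville's inequality, with probability at least $1-n^2/b$ we have $\tm{X_{ij}}<1$ for all $i<j$ and all $t$.

On this event, suppose that all rounds before $t$ are good. Everyone took part in them, so $\tm{N_{ij}}=\tm{\sigma_j}-\TM{\sigma_j}{1}$. For every $i$ we get
\[
K\sum_{j>i}\tm{\sigma_j}\ \le\ K\Big(n+\sum_{j>i}\TM{\sigma_j}{1}\Big)+\tm{\sigma_i}-\TM{\sigma_i}{1}\ \le\ \tm{\sigma_i}.
\]
Thus round $t$ is good, and by induction all rounds are. Since $b$ is arbitrary, the claim follows.
\end{proof}

\noindent
\emph{Arbitrary errors.} One might ask only that the leader win with probability at least $1-\varepsilon$, and let the remaining probability be spread in any way. Theorem~\ref{thm:main} does not extend to all such lotteries.

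\begin{example}
Take four players, the Nakamoto index, $v$ the identity, and $0<\varepsilon<1/2$. Under full participation let the winning probabilities be $p=(1-\varepsilon,\varepsilon/3,\varepsilon/3,\varepsilon/3)$, and otherwise let the leader win. Consider the event that decentralization is minimal from some round on. By Lemma~\ref{lem:good}, everyone participates from then on, so almost surely on this event $\tm{\sigma}/t\to p$. Eventually the index is $1$ with player~$1$ and $2$ without her. She then gets $\tm{\sigma_1}+1-\varepsilon$ by participating and $2\tm{\sigma_1}$ by abstaining, so for large $t$ full participation is not an equilibrium. The event therefore has probability zero.
\end{example}

For such lotteries, the same count of wins gives minimal decentralization in most rounds.

\begin{proposition}
Let $L=n(1-\theta)^{-n}$. Suppose that in every round the leader wins with conditional probability at least $1-\varepsilon$, where $L\varepsilon<1-\theta$. From every initial profile, almost surely at most $L\varepsilon t+o(t)$ of the first $t$ rounds are bad.
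\end{proposition}
\begin{proof}
By comparison with independent coins of bias $\varepsilon$ and the strong law of large numbers, almost surely at most $\varepsilon t+o(t)$ of the first $t$ rounds are won by a non-leader. A player $j\ge2$ leads only when she is not dominant. Counting from her last win as leader, as in~\eqref{eq:key}, gives $\tm{\sigma_j}\le K\sum_{i>j}\tm{\sigma_i}+\varepsilon t+o(t)$. With $S_j=\sum_{i\ge j}\tm{\sigma_i}$, this reads $S_j\le S_{j+1}/(1-\theta)+\varepsilon t+o(t)$. Iterating from $S_{n+1}=0$ gives $S_2\le L\varepsilon t+o(t)$. So player~$1$ wins, and hence leads, all but $L\varepsilon t+o(t)$ of the first $t$ rounds. Since $S_1\ge t-1$ and $L\varepsilon<1-\theta$, she is dominant for all large $t$, and the rounds she leads are then good.
\end{proof}

\end{document}
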